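\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Norm Retrieval by Subspaces of Prescribed Dimensions]{The $N\log N$ Threshold for Norm Retrieval by Subspaces of Prescribed Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Casazza, Ghoreishi, Jose and Tremain showed that norm retrieval in dimension $N$ can be done by subspaces of any prescribed dimensions whose total is a multiple of $N$. We determine how far this extends, in both $\RR^N$ and $\CC^N$. The first total with the same property which is not a multiple of $N$ is $N(\log_2N-\log_2\log_2N+O(1))$, and the last total without it is $N(\log_2N+O(1))$. In each nonzero residue class modulo $N$ we locate the transition to within a bounded number of terms.
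\end{abstract}
\maketitle

\section{Introduction}

Many measuring devices record the energy in each component of a signal and nothing about its phase. Balan, Casazza and Edidin~\cite{BCE} brought the resulting reconstruction problem, \textit{phase retrieval}, into frame theory. The version in which the components are orthogonal projections onto subspaces was developed in~\cite{CCPW}. In \textit{norm retrieval}, introduced by Bahmanpour et al.~\cite{BCCJW}, one has the same data and asks only for the length of the signal.

For phase retrieval in $\RR^N$, it is always possible to use $2N-1$ nonzero proper subspaces, whatever dimensions are prescribed for them~\cite{CCPW}. Norm retrieval can often be done with far fewer, but then the arithmetic of the dimensions matters. Casazza, Ghoreishi, Jose and Tremain~\cite[Proposition 3.11]{CGJT} proved that subspaces of dimensions $k_1,\dots,k_M$ can do norm retrieval in $\RR^N$ whenever $\sum k_i$ is a multiple of $N$, and noted that other totals may fail. Let us call a total $T$ \textit{universal} if every list of dimensions with sum $T$ allows norm retrieval. We ask which totals, besides the multiples of $N$, are universal.

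Several related facts are known. Subspaces of total dimension $N$ do norm retrieval only if they are mutually orthogonal~\cite{BCCJW}. Tran and Huynh~\cite{TH} showed that two proper subspaces of $\RR^N$ do so only if they are orthogonal complements. They also gave a complete proof of the theorem from~\cite{CGJT} that three hyperplanes can do norm retrieval. Further examples come from signed coverings by coordinate subspaces~\cite{ACHR} and from tight fusion frames, whose dimensions were characterized in~\cite{CFMWZ,BLR}. The only general bound we know of in the literature is the one implied by~\cite{CCPW}: every $T>2(N-1)^2$ is universal for $\RR^N$. Constructions which put the identity in the span of the projections, including all tight fusion frames, cannot improve the order $N^2$ (Remark~\ref{R:linear}).

We show that the true order is $N\log_2N$, over both fields. Every $T\ge N(\log_2N+9)$ is universal, while some $T>N(\log_2N-2)$ is not. The transition depends on the residue of $T$. Write $T=LN-d$ with $L\ge1$ and $0<d<N$, and put
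\begin{equation}\label{E:lambda}
\lambda(N,d)=\log_2N-\log_2\min\Big\{d,\ \log_2\frac{2N}{d}\Big\}.
\end{equation}
Our main result, Theorem~\ref{T:main}, says that $T$ is not universal if $L\le\lambda(N,d)-4$, and is universal if $L\ge\lambda(N,d)+27$. In particular, up to $N(\log_2N-\log_2\log_2N-O(1))$ the totals found in~\cite{CGJT} are the only universal ones, and this range is sharp. We have not optimized the additive constants, and we do not classify the individual lists of dimensions.

The main construction gives a count which does not involve $N$. Subspaces of prescribed codimensions $1\le r_1\le\dots\le r_M\le N/2$ can do norm retrieval as soon as $M\ge\log_2(r_M/r_1)+14$. This becomes false if $14$ is replaced by $1$.

Section~\ref{s:prelim} collects definitions and facts about sums of projections. Section~\ref{s:fail} gives lists of dimensions for which every choice of subspaces fails. The construction is in Section~\ref{s:sums}, and Section~\ref{s:class} combines the two to locate the universal totals.

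\section{Preliminaries}\label{s:prelim}

Throughout, $N\ge2$ and $\HH^N$ is either $\RR^N$ or $\CC^N$. The space $\ell_2$ is taken over the same field. Projections are orthogonal, and logarithms are to base $2$. For subspaces $\{W_i\}_{i=1}^M$ of $\HH^N$, we write $P_i$ for the projection onto $W_i$ and put $Q_i=I-P_i$.

\begin{definition}
The family $\{W_i\}_{i=1}^M$ does \textbf{norm retrieval} if $\|x\|=\|y\|$ whenever $x,y\in\HH^N$ and $\|P_ix\|=\|P_iy\|$ for all $i$.
\end{definition}

\begin{definition}
A list $(k_1,\dots,k_M)$ of integers with $1\le k_i\le N$ is \textbf{admissible} if there are subspaces of $\HH^N$ with $\dim W_i=k_i$ which do norm retrieval. A positive integer $T$ is \textbf{universal} if every such list with sum $T$, of any length, is admissible.
\end{definition}

Adding subspaces preserves norm retrieval, so a list with an admissible sublist is admissible.

Suppose $\|P_ix\|=\|P_iy\|$ for all $i$, and consider the real linear functional $\varphi(A)=\langle Ax,x\rangle-\langle Ay,y\rangle$ on self-adjoint operators. Then
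\begin{equation}\label{E:phi}
\varphi(Q_1)=\dots=\varphi(Q_M)=\varphi(I)=\|x\|^2-\|y\|^2 .
\end{equation}
The first part of the next lemma restates a criterion from~\cite{BCCJW}. The second is due to Casazza and Cheng~\cite{CC} in the real case.

\begin{lemma}\label{L:criteria}
Let $\{W_i\}_{i=1}^M$ be subspaces of $\HH^N$.
\begin{enumerate}
\item If $a_0I+\sum a_iQ_i=0$ for real numbers with $a_0+\sum a_i\ne0$, then the family does norm retrieval.
\item If the family does norm retrieval, then every $x$ lies in the real span of $P_1x,\dots,P_Mx$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), apply $\varphi$ and use~\eqref{E:phi}. For (2), let $\operatorname{Re}\langle P_ix,y\rangle=0$ for all $i$. Then $\|P_i(x+y)\|=\|P_i(x-y)\|$ for all $i$. Hence $\|x+y\|=\|x-y\|$, that is, $\operatorname{Re}\langle x,y\rangle=0$.
\end{proof}

The proposition we are extending rests on the following fact. It is proved by handing out the vectors of an orthonormal basis in cyclic order.

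\begin{lemma}[\cite{CGJT}]\label{L:cyclic}
If $u,k_1,\dots,k_M$ are integers with $0\le k_i\le n$ and $\sum k_i=un$, then there are projections on $\HH^n$ of ranks $k_i$ with sum $uI$.
\end{lemma}

One list \textbf{majorizes} another if they have the same sum and, for every $p$, the sum of the $p$ largest entries of the first is at least that of the second. Zeros are appended as needed. The next theorem is stated for $\RR^N$ in~\cite{BLR}, and we only apply it to real matrices.

\begin{theorem}[{\cite[Theorem 2.3]{BLR}}]\label{T:BLR}
Suppose $\alpha I$ is a sum of projections on $\RR^N$ whose list of ranks majorizes $(r_1,\dots,r_M)$. Then $\alpha I$ is a sum of projections of ranks $r_1,\dots,r_M$.
\end{theorem}

We also use a classical fact about two projections; see~\cite[Lemma 3.2]{BLR}.

\begin{lemma}\label{L:two}
Let $D$ be self-adjoint on $\RR^{2r}$ with eigenvalues $\pm\mu_1,\dots,\pm\mu_r$, where $0\le\mu_j\le1$. Then $I+D$ is a sum of two projections of rank $r$.
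\end{lemma}

\begin{proof}
It suffices to treat $r=1$. The projections onto two lines at angle $\arccos\mu_1$ have a sum with eigenvalues $1\pm\mu_1$. Rotate the lines to match the eigenvectors.
\end{proof}

Scalar matrices which are sums of a given number of projections were determined by Kruglyak, Rabanovich and Samo\u{\i}lenko~\cite{KRS}. We prove the easy case we need, in order to record the ranks.

\begin{lemma}\label{L:scalar}
Let $\alpha\ge2$ and let $\alpha n$ be an integer. Then $\alpha I$ is a sum of $\lfloor\alpha\rfloor+3$ projections on $\RR^n$, possibly zero, all but at most one of which have rank at least $\lfloor n/2\rfloor$.
\end{lemma}

\begin{proof}
After subtracting copies of $I$, we may assume $\alpha=2+\theta$ with $0\le\theta<1$. Let $E_1,\dots,E_n$ be the coordinate projections. Let $u_j$ be the fractional part of $j\theta$, so that $u_0=u_n=0$. Put $B_0=E_1$, $B_n=E_n$ and
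\[
B_j=(1+u_j)E_j+(1-u_j)E_{j+1},\qquad 0<j<n.
\]
The matrix $\alpha I-\sum_{j=0}^nB_j$ is diagonal with entries $\theta+u_{j-1}-u_j\in\{0,1\}$, so it is a projection. The $B_j$ with $j$ even act on disjoint sets of coordinates. By Lemma~\ref{L:two}, their sum is a sum of two projections of ranks $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The same holds for $j$ odd.
\end{proof}

\section{Dimensions Which Fail Norm Retrieval}\label{s:fail}

In this section, we give two families of lists which are not admissible. Both have rapidly increasing codimensions, and both depend on the following lemma.

\begin{lemma}\label{L:indep}
Let $w\in\{1,2\}$, and let $Q_1,\dots,Q_n$ be projections on $\HH^N$ whose ranks satisfy $r_i\ge w+\sum_{l<i}r_l$ for all $i$. Then there are $x_1,\dots,x_w$ such that the $wn$ vectors $Q_ix_j$ are linearly independent.
\end{lemma}

\begin{proof}
Choose a $w$-dimensional subspace $Z_i\subseteq\ran Q_i$ orthogonal to $\ran Q_l$ for all $l<i$. For generic $x_1,\dots,x_w$, the projections of these vectors onto each $Z_i$ are independent. Given a nontrivial relation among the $Q_ix_j$, take the largest $i$ which occurs and project onto $Z_i$. This gives a contradiction.
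\end{proof}

\begin{proposition}\label{P:super}
Let $r_1,\dots,r_L$ be positive integers with $r_i>\sum_{l<i}r_l$ for all $i$ and $\sum r_i<N$. Then $(N-r_1,\dots,N-r_L)$ is not admissible.
\end{proposition}

\begin{proof}
Given subspaces of these dimensions, apply Lemma~\ref{L:indep} to $Q_1,\dots,Q_L,I$. We obtain $x$ such that $x,Q_1x,\dots,Q_Lx$ are independent. An equation $x=\sum a_i(x-Q_ix)$ would force both $\sum a_i=1$ and $a_i=0$ for all $i$. So norm retrieval fails by Lemma~\ref{L:criteria}(2).
\end{proof}

\begin{example}
In $\HH^{16}$, every list with sum $48$ is admissible. The list $(15,14,12,8)$ has sum $49$ and is not admissible.
\end{example}

The totals in Proposition~\ref{P:super} have the form $LN-d$ with $d\ge2^L-1$. To reach smaller $d$, we add one subspace of small dimension and leave a gap in the codimensions just below $d$.

\begin{proposition}\label{P:gap}
Let $r_1,\dots,r_L$ be integers with $r_i\ge2+\sum_{l<i}r_l$ for all $i$ and $S=\sum r_i\le N/2$. Let $0\le j<L$, and put $m=L-j$ and $\sigma=r_1+\dots+r_j$. If $d$ is an integer with
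\[
(m+1)\sigma<d<r_{j+1},
\]
then the list $(N-r_1,\dots,N-r_L,S-d)$, whose sum is $LN-d$, is not admissible.
\end{proposition}

\begin{proof}
Suppose that the ranges of $I-Q_1,\dots,I-Q_L,P$ do norm retrieval, where $\rank Q_i=r_i$ and $\rank P=S-d$. Let $\mathcal S$ be the real span of $I,Q_1,\dots,Q_L$. We first show that $P\in\mathcal S$, using the two-vector argument familiar from reflexivity of operator spaces~\cite{Di,La}.

Since $N\ge S+2$, Lemma~\ref{L:indep} gives $x,y$ such that the $2L+2$ vectors $x,y,Q_ix,Q_iy$ are independent. Let $z$ be one of $x,y,x+y$. By Lemma~\ref{L:criteria}(2), we can write $z=cPz+\sum c_i(z-Q_iz)$ with real coefficients. The vectors $z,Q_1z,\dots,Q_Lz$ are independent, so $c\ne0$. Thus $Pz=A_zz$ for a unique $A_z\in\mathcal S$. Now
\[
A_{x+y}x+A_{x+y}y=A_xx+A_yy,
\]
and independence gives $A_x=A_{x+y}=A_y$. So $Py=A_xy$. Keeping $x$ fixed, we may vary $y$ in an open set. Hence $P=A_x\in\mathcal S$.

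The ranks of $P,Q_1,\dots,Q_L$ add up to $2S-d<N$, so these operators have a common nonzero null vector. The coefficient of $I$ in $P$ is therefore zero, and
\[
P=\sum_{i=1}^La_iQ_i.
\]
Let $i>j$. Since $\rank P>S-r_i$, there is a nonzero $z\in\ran P$ with $Q_lz=0$ for all $l\neq i$. Then $z=a_iQ_iz$, which gives $a_i=1$.

For $i>j$, let $Z_i=\ran Q_i\cap\bigcap_{l\le j}\ker Q_l$. Its dimension is at least $r_i-\sigma$. For $z\in Z_i$,
\[
\|z\|^2\ge\langle Pz,z\rangle=\|z\|^2+\sum_{l>j,\ l\ne i}\|Q_lz\|^2 .
\]
It follows that the $Z_i$ lie in $\ran P$ and are mutually orthogonal. Thus
\[
S-d\ge\sum_{i>j}(r_i-\sigma)=S-(m+1)\sigma,
\]
contrary to the hypothesis.
\end{proof}

\section{Subset Sums and Norm Retrieval}\label{s:sums}

In this section, we show that norm retrieval becomes possible once codimensions not exceeding $N/2$ fall behind repeated doubling by a fixed factor. We first dispose of the case where their sum is large.

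\begin{proposition}\label{P:tight}
Let $r_1,\dots,r_M$ be integers with $1\le r_i\le N/2$ and $S=\sum r_i\ge2N$. Then $(N-r_1,\dots,N-r_M)$ is admissible.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{L:scalar} with $n=N$ and $\alpha=S/N$. The resulting ranks have sum $S$, and all but at most one are at least $\max r_i$. So they majorize $(r_1,\dots,r_M)$. Theorem~\ref{T:BLR} gives projections $Q_i$ of ranks $r_i$ with $\sum Q_i=\alpha I$. Since $\alpha\le M/2<M$, Lemma~\ref{L:criteria}(1) applies.
\end{proof}

For the remaining case, we look for a relation $\sum a_iQ_i=0$ in which exactly one coefficient is not an integer, so that $\sum a_i\ne0$. That coefficient comes from the next lemma. Its proof links $2\times2$ blocks through their eigenvalues, a standard device for sums of projections (compare~\cite{KRS} and Lemma~\ref{L:scalar}).

\begin{lemma}\label{L:five}
Let $r<s\le2r$ be positive integers and let $0<|\gamma|\le1$. There are projections $R_1,R_2,R_3,A$ of rank $r$ and $B$ of rank $s$ on $\RR^{2r}$ such that
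\[
R_1+R_2-2R_3=\gamma\Big(\frac srA-B\Big).
\]
\end{lemma}

\begin{proof}
Replacing each $R_\nu$ by $I-R_\nu$ changes the sign of the left side, so assume $\gamma>0$. Put $\delta=s-r$. For $0\le j<r$, let
\[
\alpha_j=\frac{\gamma j}{r},\qquad \beta_j=\alpha_{(j+\delta)\bmod r}.
\]
Write $\RR^{2r}$ as an orthogonal sum of $r$ planes. On the $j$th plane, let $A=\diag(1,0)$. Let $B=\diag(0,1)$ there if $j<r-\delta$, and $B=\diag(1,1)$ otherwise. Then $A$ and $B$ have ranks $r$ and $s$. In both cases, the operator $F=\gamma(\frac srA-B)$ acts on the $j$th plane as
\[
F_j=\diag(f_j,-\gamma),\qquad f_j=\gamma+\beta_j-\alpha_j>0.
\]

Let a reflection $K_j$ of this plane move continuously from $\diag(-1,1)$ to $\diag(1,-1)$. The larger eigenvalue of $K_j+F_j$ moves from $\max\{f_j-1,1-\gamma\}$ to $1+f_j$. The number $1-\alpha_j$ lies between these values, because $0\le\alpha_j\le\gamma$ and $f_j+\alpha_j=\gamma+\beta_j\le2$. Choose $K_j$ so that $1-\alpha_j$ is an eigenvalue. By taking the trace, we see that the other eigenvalue is $-(1-\beta_j)$.

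Let $K=\bigoplus K_j$. The $\beta_j$ are a permutation of the $\alpha_j$, so $K+F$ has eigenvalues $\pm(1-\alpha_j)$. By Lemma~\ref{L:two}, $I+K+F=R_1+R_2$ with $R_1,R_2$ of rank $r$. Take $R_3=(I+K)/2$.
\end{proof}

Our list need not contain three equal ranks. In their place we use three subsets with nearly equal sums. These are found by the pigeonhole argument used for sets with distinct subset sums~\cite{Er}.

\begin{lemma}\label{L:simulate}
Let $a$ and $r_i$, $i\in J$, be finitely many positive integers with
\[
2^{|J|}a>12\sum_{i\in J}r_i+2a.
\]
Then there is an integer $e$, $0\le e<a/3$, with the following property. Suppose $r\ge1$ and $r+e\le\min_{i\in J}r_i$. Let $R_1,R_2,R_3$ be projections of rank $r$ on $\ell_2$, and let $E$ be a projection of rank $e$ orthogonal to each of them. Then there are projections $Q_i$ of ranks $r_i$ and integers $c_i$ such that
\[
\sum_{i\in J}c_iQ_i=R_1+R_2-2R_3+E.
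\]
\end{lemma}

\begin{proof}
For $X\subseteq J$, write $\sigma(X)=\sum_{i\in X}r_i$. We can cover $[0,\sigma(J)]$ by at most $6\sigma(J)/a+1$ half-open intervals of length $a/6$. So there are three distinct sets $X_1,X_2,X_3$ whose sums differ pairwise by less than $a/6$. Let $X$ consist of the indices which belong to at least two of them, and put
\[
G_\nu^+=X_\nu\setminus X,\qquad G_\nu^-=X\setminus X_\nu,\qquad
n_\nu=\sigma(G_\nu^+)-\sigma(G_\nu^-)=\sigma(X_\nu)-\sigma(X).
\]
The three sets $G_\nu=G_\nu^+\cup G_\nu^-$ are pairwise disjoint, and at most one is empty. Replacing every $X_\nu$ by its complement negates every $n_\nu$, so we may assume $\max n_\nu\ge0$. Relabel so that $n_3=\min n_\nu$. Put $e_\nu=n_\nu-n_3$ and $e=e_1+e_2$. Then $0\le e<a/3$, and $n_\nu\ge-e$ for all $\nu$.

Now let $r,R_\nu,E$ be given. Split $E=E_1+E_2$ into projections of ranks $e_1,e_2$, and let $E_3=0$. We choose projections $Z$ and $\Pi$ as follows.
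\begin{itemize}
\item If $n_3\ge r$, then no $G_\nu$ is empty. Let $\Pi=0$, and let $Z$ have rank $n_3-r$ and be orthogonal to $R_1,R_2,R_3,E$.
\item If $n_3<r$, let $Z=0$ and let $\Pi$ have rank $r-n_3$. If some $G_\nu$ is empty, then $n_\nu=0$, so this rank is $r+e_\nu$. In that event take $\Pi=R_\nu+E_\nu$.
\end{itemize}
In both cases $C_\nu=R_\nu+E_\nu+Z$ is a projection, and $\rank C_\nu-\rank\Pi=n_\nu$. We claim that the $Q_i$, $i\in G_\nu$, can be chosen so that
\begin{equation}\label{E:group}
\sum_{i\in G_\nu^+}Q_i-\sum_{i\in G_\nu^-}Q_i=C_\nu-\Pi .
\end{equation}

If $G_\nu$ is empty, both sides vanish. Otherwise $G_\nu^+$ is nonempty, since an empty $G_\nu^+$ would give $n_\nu\le-(r+e)<-e$. Therefore
\[
\sigma(G_\nu^+)\ge\max\{n_\nu,\ r+e\}\ge\rank C_\nu .
\]
Choose a projection $Y$ of rank $\sigma(G_\nu^+)-\rank C_\nu$ orthogonal to both $C_\nu$ and $\Pi$. The projections $C_\nu+Y$ and $\Pi+Y$ have ranks $\sigma(G_\nu^+)$ and $\sigma(G_\nu^-)$. Splitting them into projections of the ranks $r_i$ gives~\eqref{E:group}.

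Since the $G_\nu$ are disjoint, the three equations~\eqref{E:group} can be arranged simultaneously. Add them with coefficients $1,1,-2$. For the unused indices, let $c_i=0$ and choose $Q_i$ arbitrarily.
\end{proof}

We can now carry out the construction.

\begin{theorem}\label{T:codim}
Let $1\le r_1\le\dots\le r_M\le N/2$ be integers with sum $S$. If $2^Mr_1\ge512\,S$, then $(N-r_1,\dots,N-r_M)$ is admissible.
\end{theorem}

\begin{proof}
By Proposition~\ref{P:tight}, we may assume $S<2N$. This allows us to work in $\ell_2$. Indeed, consider a linear relation, with nonzero real coefficients, among projections of total rank at most $S$. Move the negative terms to the other side and compare ranges. The projections with positive coefficients and those with negative coefficients have ranges spanning the same space, whose dimension is thus at most $S/2<N$. So all of them may be regarded as projections on $\HH^N$. Any $Q_i$ which we do not use is afterwards chosen arbitrarily on $\HH^N$.

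The hypothesis gives $M\ge9$. We select an index $j$ and a set $J$.
\begin{itemize}
\item If $r_1=r_5$, let $j=1$ and $J=\{6,\dots,M\}$.
\item If $r_1<r_5$, let $f\le4$ be the last index with $r_f=r_1$. Let $j\ge f$ be the first index with $r_{j+1}<2r_j$, and let $J=\{j+2,\dots,M\}$. Such a $j$ exists, since otherwise $r_M\ge2^{M-4}r_1>S$. Note that $r_j\ge2^{j-4}r_1$.
\end{itemize}
Put $a=r_j$ and $b=r_{j+1}$. In both cases $a\le b<2a$, we have $r_i\ge b$ for $i\in J$, and
\[
2^{|J|}a\ge2^{M-5}r_1\ge16S .
\]
Let $e$ be given by Lemma~\ref{L:simulate}. In the cases below we take $R_1,R_2,R_3,A,B$ from Lemma~\ref{L:five}, acting on the first $2r$ coordinates of $\ell_2$, and a projection $E$ of rank $e$ acting on other coordinates. We will always have $r+e\le b$, so Lemma~\ref{L:simulate} provides projections $Q_i$ and integers $c_i$ with
\begin{equation}\label{E:relation}
\sum_{i\in J}c_iQ_i=\gamma\Big(\frac srA-B\Big)+E .
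\end{equation}

\smallskip
Case 1: $b>a+e$. Take $r=a$, $s=b-e$ and $\gamma=-1$. Put $Q_j=A$ and $Q_{j+1}=B+E$. The right side of~\eqref{E:relation} is $Q_{j+1}-\frac srQ_j$, where $1<s/r<2$.

\smallskip
Case 2: $b\le a+e$ and $e>0$. Take $r=a-e$, $s=b$ and $\gamma=r/s$. Here $r<s<2r$, because $e<a/3$. Put $Q_j=A+E$ and $Q_{j+1}=B$. The right side of~\eqref{E:relation} is $Q_j-\frac rsQ_{j+1}$, where $1/2<r/s<1$.

\smallskip
Case 3: $e=0$, $b=a$ and $r_1<r_5$. Since $r_f<r_{f+1}$, we have $j>f$ and hence $r_1<a$. Take $r=a$, $s=a+r_1$ and $\gamma=-1$. Put $Q_j=A$ and split $B=Q_{j+1}+Q_1$. The right side of~\eqref{E:relation} is $Q_1+Q_{j+1}-\frac srQ_j$, where $1<s/r<2$.

\smallskip
In these three cases, \eqref{E:relation} is a linear relation among the $Q_i$ with exactly one non-integer coefficient. Lemma~\ref{L:criteria}(1) gives norm retrieval.

\smallskip
Case 4: $e=0$ and $r_1=\dots=r_5=a$. We first arrange that some rank one projection $V$, orthogonal to $Q_2$, is a linear combination of $Q_1,Q_2$ and the $Q_i$, $i\in J$, with coefficient sum $\kappa\ne0$. If $a=1$, take $Q_1\perp Q_2$ and $V=Q_1$. If $a\ge2$, take $r=a$, $s=a+1$ and $\gamma=-1$. Put $Q_1=A$ and split $B=Q_2+V$. Then
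\[
V=\Big(1+\frac1a\Big)Q_1-Q_2+\sum_{i\in J}c_iQ_i,
\]
so $\kappa$ is not an integer. The projections in this relation have total rank at most $S-3a+1\le S$, and we transfer them to $\HH^N$ as above.

We finish with the idea behind the three hyperplanes of~\cite{CGJT,TH}. Choose unit vectors $v\in\ran V$ and $w\in\ran Q_2$, and let $U$ be their span. Let $V_2,V_3,V_4,V_5$ project onto the lines through
\[
w,\qquad v,\qquad v+w,\qquad v+\sqrt{-1}\,w,
\]
with $V_5=V_4$ in the real case. For $i=3,4,5$, put $Q_i=Q_2-V_2+V_i$. These are projections of rank $a$.

Suppose $\|P_ix\|=\|P_iy\|$ for all $i$. By~\eqref{E:phi}, the functional $\varphi$ takes the same value on $V_2,\dots,V_5$, namely
\[
\tau=\varphi(V)=\kappa\,(\|x\|^2-\|y\|^2).
\]
The $V_i$ span the self-adjoint operators supported on $U$, so $\varphi(C)=\tau\tr C$ for every such operator $C$. In particular,
\[
|\langle x,u\rangle|^2-|\langle y,u\rangle|^2=\tau\quad\text{for every unit vector }u\in U.
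\]
Taking $u\perp y$ gives $\tau\ge0$, and taking $u\perp x$ gives $\tau\le0$. Hence $\|x\|=\|y\|$.
\end{proof}

The sum $S$ can be replaced by the largest codimension.

\begin{corollary}\label{C:spread}
Let $1\le r_1\le\dots\le r_M\le N/2$ be integers. If $(N-r_1,\dots,N-r_M)$ is not admissible, then
\[
2^Mr_1<13\cdot2^{10}\,r_M .
\]
In particular, the list is admissible whenever $M\ge\log(r_M/r_1)+14$.
\end{corollary}

\begin{proof}
Suppose $n\ge1$ of the $r_i$ lie in an interval $[t,2t]$. The corresponding sublist is not admissible, so Theorem~\ref{T:codim} gives $2^n<1024n$. Thus $n\le13$. Summing over $t=r_M/2,r_M/4,\dots$, we get $\sum r_i\le26r_M$. Now apply Theorem~\ref{T:codim} to the whole list.
\end{proof}

\begin{example}
Let $r\ge1$, $N\ge2^Mr$ and $r_i=2^{i-1}r$ for $1\le i\le M$. Then $M=\log(r_M/r_1)+1$, and no subspaces with these codimensions do norm retrieval, by Proposition~\ref{P:super}. So Corollary~\ref{C:spread} is sharp up to the additive constant.
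\end{example}

\section{Classification of Universal Totals}\label{s:class}

We now allow arbitrary dimensions. The following reduction uses the fact that splitting a subspace orthogonally preserves norm retrieval~\cite{ACHR,TH}.

\begin{lemma}\label{L:merge}
If $T$ is not universal, then it is the sum of a list which is not admissible and has at most one entry less than $N/2$. No entry of this list equals $N$.
\end{lemma}

\begin{proof}
Take a shortest list with sum $T$ which is not admissible. Clearly no entry is $N$. If two entries $k,k'$ are less than $N/2$, replace them by $k+k'$. The shorter list is admissible. Split its subspace of dimension $k+k'$ into orthogonal subspaces of dimensions $k$ and $k'$. The two new measurements determine the old one, so the original list is admissible, a contradiction.
\end{proof}

We first find the last total which is not universal, up to $O(N)$.

\begin{theorem}\label{T:last}
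Every integer $T\ge N(\log N+9)$ is universal for $\HH^N$. Some positive integer $T>N(\log N-2)$ is not.
\end{theorem}

\begin{proof}
Let $T\ge N$ be a total which is not universal, and take the list from Lemma~\ref{L:merge}. Suppose $M$ of its entries are at least $N/2$, and let the corresponding codimensions have sum $S=tN$. Then $M\ge1$, and Theorem~\ref{T:codim} gives $M<\log(512S)$. Since $\log t<t-\frac12$ for all $t>0$,
\[
\frac TN<M-t+\frac12<\log N+9+\log t-t+\frac12<\log N+9 .
\]
For the second statement, use Proposition~\ref{P:super} with $L=\lfloor\log N\rfloor$ and $r_i=2^{i-1}$. The resulting total exceeds $(L-1)N$.
\end{proof}

\begin{remark}\label{R:linear}
A nonlinear step, such as Case~4 above, is unavoidable. For $N-1$ hyperplanes, an identity $I=\sum a_iP_i$ gives $\sum a_i=1$ when applied to a common nonzero vector, and $\sum a_i=N/(N-1)$ on taking traces. So there is a list with sum $(N-1)^2$ for which the identity is never in the span of the projections.
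\end{remark}

The main theorem treats each residue class separately. Its proof shows that a gap like the one in Proposition~\ref{P:gap} is forced on us, which accounts for the double logarithm in~\eqref{E:lambda}.

\begin{theorem}\label{T:main}
Let $L\ge1$ and $0<d<N$ be integers, and let $\lambda(N,d)$ be given by~\eqref{E:lambda}.
\begin{enumerate}
\item If $L\le\lambda(N,d)-4$, then $LN-d$ is not universal for $\HH^N$.
\item If $L\ge\lambda(N,d)+27$, then $LN-d$ is universal for $\HH^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $g=\log(2N/d)>1$ and $h=\min\{d,g\}$, so that $\lambda(N,d)=\log(N/h)$. We will use the inequality
\begin{equation}\label{E:mono}
\frac{2^s}{s}\le2\cdot\frac{2^t}{t},\qquad 1\le s\le t,
\end{equation}
which follows from $t/s\le1+t-s\le2^{1+t-s}$.

\medskip
(1) We are given $h2^L\le N/16$. If $d\ge2^L-1$, apply Proposition~\ref{P:super} with $r_i=2^{i-1}$ for $i<L$ and $r_L=d+1-2^{L-1}$. So assume $d\le2^L-2$.

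Let $j$ be the largest integer in $[0,L-1]$ with
\[
(L-j+1)(2^{j+1}-2)<d .
\]
This inequality holds for $j=0$ and fails for $j=L-1$. Hence $j\le L-2$. With $m=L-j$, maximality gives $d\le m(2^{j+2}-2)$, and so
\begin{equation}\label{E:dm}
d\,2^m<4m\,2^L .
\end{equation}
Define
\[
r_i=2^i\quad(1\le i\le j),\qquad r_{j+i}=2^{i-1}(d+1)\quad(1\le i\le m).
\]
Then $\sigma=r_1+\dots+r_j=2^{j+1}-2$ satisfies $(m+1)\sigma<d<r_{j+1}$. The difference $r_i-\sum_{l<i}r_l$ equals $2$ for $i\le j$, and equals $d+1-\sigma\ge2$ for $i>j$. Also $\sum r_i<2^m(d+1)\le2^{m+1}d$. Thus Proposition~\ref{P:gap} applies, provided $d\,2^m\le N/4$.

If $h=d$, this follows from $m\le L$. If $h=g$, then~\eqref{E:dm} gives
\[
d\,2^m<\frac{m}{g}\cdot\frac N4,\qquad\text{or equivalently}\qquad \frac{2^m}{m}<\frac18\cdot\frac{2^g}{g}.
\]
By~\eqref{E:mono}, the second form forces $m<g$. The first form then gives $d\,2^m<N/4$.

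\medskip
(2) Suppose $LN-d$ is not universal. We must show that $h2^L<2^{27}N$. Take the list from Lemma~\ref{L:merge}, and let $1\le r_1\le\dots\le r_n<N$ be its codimensions. Let $M$ be the number of these which are at most $N/2$, so that $M\in\{n-1,n\}$. By Proposition~\ref{P:tight}, $\sum_{i\le M}r_i<2N$. Therefore
\[
\sum_{i=1}^nr_i=uN+d,\qquad\text{where } u=n-L\in\{0,1,2\}.
\]
If $u=0$, then $2^M<512d$ by Theorem~\ref{T:codim} (trivially so if $M=0$). Since $L\le M+1$ and $hd\le gd<2N$, we get $h2^L<2^{11}N$. From now on let $u\in\{1,2\}$, so that $L\le M$.

Let $p$ be the number of $i\le M$ with $r_i\le d/3$, and put $m=M-p$. Theorem~\ref{T:codim}, applied to $r_{p+1},\dots,r_M$, gives
\begin{equation}\label{E:large}
2^m<3\cdot2^{10}\,\frac Nd=3\cdot2^9\cdot2^g .
\end{equation}
This also holds if $m=0$. If $p=0$, then $h2^L\le d\,2^m<2^{12}N$ and we are done. So assume $p\ge1$, and put $\rho=r_p\le d/3$. We claim that
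\begin{equation}\label{E:gap}
m<\frac d\rho+4 .
\end{equation}

Suppose not. Let $Q_p$ be the projection onto a subspace $Y$ of dimension $\rho$. For $i\ne p$, we construct $Q_i=Q_i'\oplus Q_i''$ on $Y\oplus Y^\perp$. First we arrange that
\[
\sum_{i\ne p}Q_i'=\Big(u-1+\frac d\rho\Big)I_Y .
\]
If $n=M+1$, let $Q_n'=I_Y$. In either case, what remains to be represented is $\alpha I_Y$, where $2\le\alpha\le d/\rho+1$ and $\alpha\rho$ is an integer. By Lemma~\ref{L:scalar}, this is a sum of at most $d/\rho+4\le m$ projections. Assign them to distinct indices in $\{p+1,\dots,M\}$, and let all other $Q_i'$ be zero.

Put $t_i=r_i-\rank Q_i'$ for $i\ne p$. Then $t_i\ge0$, since $r_i\ge\rho$ for $i>p$. Also $t_i\le N-\rho$: for $i\le M$ we have $r_i\le N/2\le N-\rho$, and for $i=M+1$ we have $t_i=r_i-\rho$. Finally,
\[
\sum_{i\ne p}t_i=(uN+d-\rho)-\big((u-1)\rho+d\big)=u(N-\rho).
\]
Lemma~\ref{L:cyclic} gives projections $Q_i''$ of ranks $t_i$ with sum $uI_{Y^\perp}$. Each $Q_i$ now has rank $r_i$, and
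\[
\sum_{i\ne p}Q_i-\Big(\frac d\rho-1\Big)Q_p-uI=0 .
\]
The sum of the coefficients is $n-u-d/\rho\ge m-1-d/\rho>0$. By Lemma~\ref{L:criteria}(1), our list is admissible. This contradiction proves~\eqref{E:gap}.

Since $d/\rho\ge3$, inequality~\eqref{E:gap} gives $m+1<3d/\rho$. Applying Corollary~\ref{C:spread} to $r_1,\dots,r_p$, we obtain
\[
2^p<13\cdot2^{10}\rho<39\cdot2^{10}\,\frac{d}{m+1}.
\]
Moreover,
\[
\frac{2^m}{m+1}\le3\cdot2^9\cdot\frac{2^g}{g}=3\cdot2^{10}\,\frac{N}{dg}.
\]
This follows from~\eqref{E:large} if $m+1\ge g$, and from~\eqref{E:mono} if $m+1<g$. Combining the last two estimates,
\[
h2^L\le g\,2^p2^m<117\cdot2^{20}N<2^{27}N. \qedhere
\]
\end{proof}

Finally, we find how long the multiples of $N$ remain the only universal totals.

\begin{corollary}
The least universal total for $\HH^N$ which is not a multiple of $N$ equals
\[
N\big(\log N-\log\log N+O(1)\big),
\]
where the implied constant is absolute.
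\end{corollary}

\begin{proof}
For every $d$ we have $\lambda(N,d)\ge\log N-\log\log(2N)$, so Theorem~\ref{T:main}(1) gives the lower bound. For $d=\lceil\log N\rceil$, the minimum in~\eqref{E:lambda} is $(1+o(1))\log N$. Theorem~\ref{T:main}(2), with $L=\lceil\lambda(N,d)\rceil+27$, gives the upper bound.
\end{proof}

\end{document}
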